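# Benchmarks from Sublinear Samples: Estimating Transport Cost and Robust Bayes Error on Arbitrary Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of samples needed to estimate the optimal transport cost between two unknown distributions on $N$ points, for an arbitrary known bounded cost. Special cases include the Wasserstein distance, the adversarially robust Bayes error, and the error of the best monotone classifier. At fixed accuracy, the known bounds are $O(N)$, from the plug-in estimator, and $\Omega(N/\log N)$, which is tight for total variation. We show that neither is the answer. For every cost, accuracy $\varepsilon$ is attainable with $N/\log^{(k)}N=o(N)$ samples, where $\log^{(k)}$ is the logarithm iterated $k=O(\varepsilon^{-2})$ times. For small $\varepsilon$, however, some costs require $N/(\log N)^{\varepsilon^{a}}$ samples, where $a>0$ is an absolute constant.

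## 1. Introduction

This paper asks whether an optimal transport cost can be estimated from fewer samples than there are points in the domain. Let $p,q$ be unknown distributions on $\{1,\dots,N\}$ and let $c\in[0,1]^{N\times N}$ be known. The transport cost is

$$\mathrm{OT}_c(p,q)=\min_{\pi}\sum_{i,j}c_{ij}\pi_{ij},$$

where $\pi$ ranges over couplings of $p$ and $q$. An estimator $\widehat T$ receives $\lfloor n\rfloor$ independent samples from each distribution. The minimax error for the hardest cost is

$$\mathcal R(n,N)=\sup_{c}\ \inf_{\widehat T}\ \sup_{p,q}\ \mathbb E\,\big|\widehat T-\mathrm{OT}_c(p,q)\big|.$$

Several benchmarks in classification are transport costs. Among them are the least error achievable against an adversary who perturbs the input (Bhagoji et al., 2019; Pydi and Jog, 2020) and the least error of a monotone classifier (Fischer et al., 2002).

The plug-in estimator gives $\mathcal R(n,N)=O(\sqrt{N/n})$, which is informative only when $n\gtrsim N$. For $c_{ij}=\mathbf 1\{i\ne j\}$ the transport cost is the total variation distance, and $\Theta(N/\log N)$ samples are necessary and sufficient at small fixed accuracy (Valiant and Valiant, 2011; Jiao et al., 2018). The estimators behind this result use the fact that total variation is a sum with one term per point. A general transport cost has no such form.

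Niles-Weed and Rigollet (2022) carried lower bounds of this type over to Wasserstein distances, leaving a logarithmic gap to the plug-in rate. Such gaps also appear in Manole and Niles-Weed (2024) and Kato and Wang (2026). The same issue is central to the comparison of testing with learning (Blais et al., 2021). There, a logarithmic saving exists for support size (Ferreira Pinto and Harms, 2025), and no saving exists for halfspaces (Chen et al., 2026). For general transport costs at fixed accuracy, we know of no previous bound between $\Omega(N/\log N)$ and $O(N)$.

We prove that the sample complexity lies strictly between these two orders. The contributions are the following.

- Every bounded transport cost can be estimated to any fixed accuracy from $o(N)$ samples, uniformly over the cost and the distributions (Theorem 2).
- The $N/\log N$ law fails. For each $\eta>0$ there is a fixed accuracy at which $N/(\log N)^{\eta}$ samples do not suffice (Theorem 6).
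- Both conclusions hold for the Wasserstein distance on finite metric spaces, the robust Bayes error, and the error of the best monotone classifier (Corollary 7).

Section 2 constructs the estimator and Section 3 gives the lower bound. Section 4 treats the classification benchmarks, and Section 5 lists what remains open. Proofs are in the appendices. Throughout, $C$ denotes absolute constants that may change from line to line.

## 2. Sublinear Estimation of the Transport Cost

We approximate the transport cost by a sum of terms, each depending on few points, and estimate these terms by extrapolation. The points on which a term depends are themselves learned from the data.

### 2.1 Matching Representation

Put $w=1-c$, and let $V=V_1\sqcup V_2$ index the rows and columns of $w$. For $x\in[0,\infty)^V$, a *plan for $x$* is a nonnegative matrix $\pi$ whose *load* (row or column sum) at each $v$ is at most $x_v$. Linear programming duality gives

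$$F(x):=\max_\pi\sum_{i,j}w_{ij}\pi_{ij}=\min\Big\{\sum_v x_va_v:\ a\in[0,1]^V,\ a_i+a_j\ge w_{ij}\Big\}.\tag{1}$$

Thus $F$ is positively homogeneous and 1-Lipschitz in $\ell_1$, and $\mathrm{OT}_c(p,q)=1-F(p,q)$.

Fix an integer $n\le N$ and a small $\delta$ with $1/\delta$ an integer. Set

$$M=4N/\delta^2,\qquad B=\lceil M/(\delta n)\rceil .$$

We first flatten the distributions as in Diakonikolas and Kane (2016). Draw $n$ samples from each, and split a point seen $Z$ times into $Z+1$ equally likely copies with the same costs. The resulting distributions $p',q'$ have the same value of $F$, and one sample of $p$ or $q$ yields one of $p'$ or $q'$. From now on $V$ is the split domain, so $|V|\le4N$.

Next, imagine a *hidden sample* of $M$ points from $p'$ and $M$ points from $q'$. Let $X_v$ be the number of hidden points at $v$, and put $x_v=\min(X_v,B)$. Our target is $F(x)/M$.

A *batch* of length $\beta$ gives each hidden point a fresh standard exponential clock, and reveals the points whose clocks are at most $\beta$, with their clocks. The estimator generates the clocks itself, so it only has to draw the points that are revealed.

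### 2.2 Chebyshev Ensemble for Local Functions

For $0\le l\le D$, let $I_{v,l}$ indicate that no clock at $v$ rings by time $l\beta/D$. Its conditional mean is $e^{-l\beta X_v/D}$. Weighted ensembles of these indicators recover any function of a few coordinates of $x$.

**Lemma 1.** *Let $\beta,\gamma\in(0,1]$, $r\ge1$ and $D=\lceil Cr^2B^5/(\beta\gamma^2)\rceil$. For every $S\subseteq V$ with $|S|\le r$ and every $\phi:\{0,\dots,B\}^S\to[0,B]$, there is a function $\widehat\phi$ of $(I_{v,l})_{v\in S,\,l\le D}$ such that, for every $X$,*

$$\big|\mathbb E[\widehat\phi\mid X]-\phi(x_S)\big|\le\gamma,\qquad |\widehat\phi|\le A(r):=Be^{CrD}.$$

**Proof.** See Appendix A.

Extrapolation in the sample size goes back to Good and Toulmin (1956). Chebyshev weights were used for support size by Wu and Yang (2019), and on the local argument of the Bayes error functional by Noshad et al. (2019).

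### 2.3 Construction of Local Potentials

By the minimax theorem, it will suffice to treat an arbitrary known prior on $X$. Fix an optimal plan $\pi=\pi(x)$ and an optimal potential $a^*=a^*(x)$ in (1).

Call a family $(S_v)_{v\in V}$ of subsets of $V$ *$r$-local* if $v\in S_v$ and $|S_v|\le r$ for every $v$, and each vertex lies in at most $r$ of the sets. Put

$$K=\delta^{-2},\qquad\gamma=\delta^2/B^5,\qquad m=B^2/\gamma,\qquad\beta=1/(KmB),\qquad r_0=B.$$

For stage $\tau$, define

$$\Gamma_\tau=\frac{r_\tau^2A(r_\tau)^2}{\delta},\qquad\Delta_\tau=\frac{\Gamma_\tau}{\gamma},\qquad R_\tau=\big\lceil(B^3\Delta_\tau/\delta)^2\big\rceil,\qquad r_{\tau+1}=2^{R_\tau}r_\tau .$$

Each stage is allotted $m$ batches of its own.

**Algorithm 1 (local potentials).** Start with $S_v=\{v\}$ and the trivial σ-field $\mathcal D_0$. For $\tau=0,\dots,K-1$:

1. Define $a_v^\tau=\mathbb E[a_v^*\mid\mathcal D_\tau,x_{S_v}]$. Given $\mathcal D_\tau$, this is a known function of $x_{S_v}$.
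2. Read $t<m$ new batches. Let $\mathcal D'$ be the resulting σ-field, and put $\bar\pi=\mathbb E[\pi\mid\mathcal D']$.
3. Repeat $t'<R_\tau$ times, with fresh randomness: draw a matching that contains each pair $(i,j)$ with probability $\bar\pi_{ij}/B$. For each matched pair, replace both $S_i$ and $S_j$ by $S_i\cup S_j$.
4. Let $\mathcal D_{\tau+1}$ be generated by $\mathcal D'$ and these matchings.

For one stage $\tau$, output an ensemble estimate of $G_\tau=\sum_vx_va_v^\tau$.

The numbers $t,t'$ and the output stage depend only on the prior and are fixed in Appendix B. The matchings in Step 3 exist by the Birkhoff–von Neumann theorem, since $\bar\pi/B$ has row and column sums at most one. One merge turns an $r$-local family into a $2r$-local one, so stage $\tau$ starts with an $r_\tau$-local family. We define $a^K$ as in Step 1.

### 2.4 Convergence Analysis

**Theorem 2.** *For all integers $N,k\ge1$ with $\log^{(k)}N\ge1$,*

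$$\mathcal R\Big(\frac{N}{\log^{(k)}N},\,N\Big)\le\frac{C}{\sqrt k}.$$

**Proof.** See Appendix B.

**Remark.** The sum $G_\tau$ has the same mean as $F(x)$. It is therefore close to $F(x)$ once $a^\tau$ is nearly feasible on the edges that $\pi$ uses. Merging gives near-feasibility only under the averaged plan $\bar\pi$. The main step of the proof passes from $\bar\pi$ to $\pi$, using the decorrelation produced by Step 2.

## 3. Lower Bound for General Costs

The hard instances are built recursively. The notation here and in Appendix C is independent of Section 2, except for $F$.

### 3.1 Base Gadget

Consider a finite partial order with nonnegative weights $x_v^+,x_v^-$. Define

$$\Phi(x)=\max_{A\text{ upward closed}}\ \sum_{v\in A}(x_v^+-x_v^-).$$

For the reward $w_{vv'}=\mathbf 1\{v\preceq v'\}$ we have

$$F(x^+,x^-)=\|x^+\|_1-\Phi(x).\tag{2}$$

Indeed, by the König–Egerváry theorem, $F$ is the least weight of a vertex cover of the bipartite graph $w$. An upward closed set $A$ gives the cover $\{v^+:v\notin A\}\cup\{v^-:v\in A\}$. Conversely, every cover contains one of this form, with $A$ the upward closure of its uncovered positive vertices.

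**Definition 3.** Fix a sampling rate $1/g$. An *$(S,\alpha,h)$-gadget* is a partial order on at most $S$ elements, together with two laws $\mu_+,\mu_-$ of the weights, such that:

1. $\mathbb E\|x^+\|_1$ and $\mathbb E\|x^-\|_1$ do not depend on the law, and $\mathbb E(\|x^+\|_1+\|x^-\|_1)^2\le S^2$ under both.
2. $\mathbb E_+\Phi-\mathbb E_-\Phi\ge\alpha S$.
3. If one observes conditionally independent counts $\mathrm{Poisson}(x_v^\pm/g)$, the two resulting laws are within $e^{-h}$ in total variation.

**Lemma 4.** *There are absolute constants $S_0,\alpha_0>0$ such that, for every $h\ge2$, an $(S_0,\alpha_0,h)$-gadget exists with $g=4e\lceil2h\rceil$.*

**Proof.** See Appendix C.1.

### 3.2 Amplification

Lemma 4 alone gives the $N/\log N$ bound. The next lemma raises $h$ to a power greater than one at the same sampling rate, and loses only a constant factor in the gap.

**Lemma 5.** *There is an absolute constant $H$ with the following property. If $h\ge H$ and $\alpha\ge e^{-h/20}$, then an $(S,\alpha,h)$-gadget yields an $(S',\alpha/80,h^{4/3})$-gadget with the same $g$ and with $S'\le e^hS$.*

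**Proof.** See Appendix C.2.

**Theorem 6.** *There are absolute constants $c_0\in(0,1)$ and $N_0$ such that, for all $N\ge N_0$ and all integers $k\ge0$,*

$$\mathcal R\Big(\frac{c_0N}{(\log N)^{(3/4)^k}},\,N\Big)\ge c_0^{\,k+1}.$$

*The bound holds for a cost with entries in $\{0,1\}$.*

**Proof.** See Appendix C.3.

**Remark.** Take the largest $k$ with $c_0^{k+1}>\varepsilon$. For small fixed $\varepsilon$ and large $N$, Theorems 2 and 6 then place the sample complexity between

$$\frac{N}{(\log N)^{\varepsilon^a}}\qquad\text{and}\qquad\frac{N}{\log^{(\lceil C/\varepsilon^2\rceil)}N},$$

for an absolute $a>0$. Taking $k=\lceil\log_{4/3}\log\log N\rceil$ shows that accuracy $(\log\log N)^{-C}$ already needs $\Omega(N)$ samples. For total variation, that many samples give accuracy $O((\log N)^{-1/2})$.

## 4. Benchmarks for Robust and Monotone Classification

Let $(Z,Y)$ be a labeled example, where $Z$ takes at most $N$ known values and $Y\in\{0,1\}$. Given known nonempty perturbation sets $\mathcal A(z)$, the robust Bayes error is

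$$\inf_f\ \Pr\{f(z')\ne Y\text{ for some }z'\in\mathcal A(Z)\}.$$

Given a known partial order, the best monotone error is the minimum of $\Pr\{f(Z)\ne Y\}$ over monotone $f$.

**Corollary 7.** *The bounds of Theorems 2 and 6 hold, with other absolute constants, for the worst-case error in estimating each of the following on $N$ points:*

1. *the Wasserstein-1 distance in a known metric of diameter at most one;*
2. *the robust Bayes error;*
3. *the best monotone error.*

**Proof.** See Appendix D.

**Remark.** If the order has an antichain of size $\Omega(N)$, the VC lower bound shows that learning a nearly optimal monotone classifier takes $\Omega(N)$ examples. For every such order, the optimal error can be estimated from a vanishing fraction of that number.

## 5. Conclusion

At fixed accuracy, every bounded transport cost on $N$ points can be estimated from $o(N)$ samples. No fixed power of $\log N$ can be saved at all accuracies.

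The exact order between the two bounds remains open. The estimator solves a very large finite linear program, and we make no claim of computational efficiency. The results concern arbitrary costs and do not determine the rate for a fixed Euclidean domain.

## Appendix A. Proof of Lemma 1

Put $\eta=\gamma/(2Br)$, so that $D\ge CB^3/(\beta\eta^2)$. For integers $X\ge0$, write

$$u_X=e^{-\beta X/D}=\cos^2(\theta_X/2),\qquad\theta_X\in[0,\pi).$$

For $X<B$ we have $u_X-u_{X+1}\ge\beta/(3D)$. On $[0,\theta_B]$, the derivative of $\cos^2(\theta/2)$ has modulus at most $\sin(\theta_B/2)\le\sqrt{\beta B/D}$. Hence

$$\theta_{X+1}-\theta_X\ge\tfrac13\sqrt{\beta/(BD)}\qquad(X<B).$$

For $0\le j\le B$, let $f_j$ be the piecewise linear function with $f_j(\theta_X)=\mathbf 1\{X=j\}$ for $X\le B$, constant on $[\theta_B,\pi]$. It is $3\sqrt{BD/\beta}$-Lipschitz.

Jackson's theorem states that an even, $2\pi$-periodic, $\Lambda$-Lipschitz function is uniformly within $C\Lambda/D$ of a cosine polynomial of degree at most $D$. So $f_j$ has such an approximation with error at most $\eta/(B+1)$. The approximation is bounded by 2, so its coefficients are bounded by 4.

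With $u=\cos^2(\theta/2)$ we have $\cos l\theta=T_l(2u-1)$, where $T_l$ is the Chebyshev polynomial. Its monomial coefficients in $u$ have absolute sum $T_l(3)\le6^l$. We obtain weights $\omega_{jl}$ with $\sum_{j,l}|\omega_{jl}|\le e^{CD}$ and

$$\sum_{j=0}^B\Big|\sum_{l=0}^D\omega_{jl}u_X^{\,l}-\mathbf 1\{\min(X,B)=j\}\Big|\le\eta\qquad\text{for all }X\ge0.$$

Define

$$\widehat\phi=\sum_{z\in\{0,\dots,B\}^S}\phi(z)\prod_{v\in S}\ \sum_{l=0}^D\omega_{z_vl}I_{v,l}.$$

Given $X$, the factors are independent. The bias is therefore at most $B((1+\eta)^r-1)\le2Br\eta=\gamma$. The bound on $|\widehat\phi|$ follows from the bound on the weights. ∎

## Appendix B. Proof of Theorem 2

Since $\mathcal R\le1$, we may assume that $k$ exceeds a large absolute constant. Take

$$1/\delta=\big\lfloor\sqrt{(k-2)/4}\big\rfloor,\qquad n=\big\lfloor N/(2\log^{(k)}N)\big\rfloor .$$

Fix a prior on $X$. In B.1–B.3 we fix a stage $\tau$, drop its subscript, and write $a=a^\tau$ and $a'=a^{\tau+1}$. Define the violation

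$$\mathrm{viol}_{ij}(a)=(w_{ij}-a_i-a_j)_+.$$

Let $s_v$ be the least element of $\{\delta,2\delta,\dots,1\}$ that is at least $a_v$. Put

$$U=V\times\{\delta,2\delta,\dots,1\},\qquad\phi_{(v,s)}=x_v\mathbf 1\{s_v=s\}.$$

Then $|U|\le\delta M$. Given $\mathcal D_\tau$, each $\phi_{(v,s)}$ is a known function of $x_{S_v}$.

Lemma 1 gives an estimate $\widehat\phi\in\mathbb R^U$ from each fresh batch. Its conditional mean $\tilde\phi=\mathbb E[\widehat\phi\mid X,\mathcal D_\tau]$ is within $\gamma$ of $\phi$ in every coordinate. Coordinates whose sets $S_v$ are disjoint are conditionally independent. So each row of the conditional covariance has at most $r^2/\delta$ nonzero entries, each of modulus at most $A(r)^2$. Thus

$$\mathrm{Cov}(\widehat\phi\mid X,\mathcal D_\tau)\preceq\Gamma I.\tag{3}$$

### B.1 Decorrelation

The following lemma is a version of correlation rounding (Montanari, 2008; Raghavendra and Tan, 2012), in a form close to El Alaoui and Montanari (2022).

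Call a symmetric nonnegative matrix $W$ on $U$ *diffuse* if its row sums are at most 1 and its entries are at most $1/\Delta$. Define

$$\kappa=\sup_{W\text{ diffuse}}\ \sum_{u,u'}W_{uu'}\,\big|\mathrm{Cov}(\phi_u,\phi_{u'}\mid\mathcal D')\big|.$$

**Lemma 8.** *The number $t$ in Step 2 can be chosen so that $\mathbb E\kappa\le6B\gamma M$.*

**Proof.** Let $\Sigma_t$ be the covariance of $\tilde\phi$ given $\mathcal D_\tau$ and $t$ further batches. Then $\operatorname{tr}\Sigma_0\le4B^2|U|\le B^2M$.

The next batch supplies $\tilde\phi$ plus noise that is centered given $X$ and the past and satisfies (3). The linear predictor with gain $\Sigma_t(\Sigma_t+\Gamma I)^{-1}$ has mean squared error at most $\operatorname{tr}\Sigma_t-\rho_t$, where

$$\rho_t=\operatorname{tr}\big[\Sigma_t^2(\Sigma_t+\Gamma I)^{-1}\big].$$

The conditional mean does at least as well, so $\mathbb E\rho_t\le\mathbb E\operatorname{tr}\Sigma_t-\mathbb E\operatorname{tr}\Sigma_{t+1}$. Hence some $t<m$ has $\mathbb E\rho_t\le B^2M/m=\gamma M$.

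Split $\Sigma_t=\Sigma^{\rm hi}+\Sigma^{\rm lo}$ according to whether an eigenvalue exceeds $\Gamma$. Then

$$\operatorname{tr}\Sigma^{\rm hi}\le2\rho_t,\qquad\|\Sigma^{\rm lo}\|_F^2\le2\Gamma\rho_t.$$

We have $|\Sigma^{\rm hi}_{uu'}|\le(\Sigma^{\rm hi}_{uu}+\Sigma^{\rm hi}_{u'u'})/2$, and a diffuse $W$ has $\|W\|_F^2\le M/\Delta$. Therefore

$$\sum_{u,u'}W_{uu'}|(\Sigma_t)_{uu'}|\le2\rho_t+\sqrt{2\gamma M\rho_t}\le3\rho_t+\gamma M.$$

Replacing $\tilde\phi$ by $\phi$ changes each covariance by at most $2B\gamma$. Thus $\mathbb E\kappa\le(4+2B)\gamma M$. ∎

### B.2 Feasibility under the Averaged Plan

**Lemma 9.** *The number $t'$ in Step 3 can be chosen so that*

$$\mathbb E\sum_{i,j}\bar\pi_{ij}\,\mathrm{viol}_{ij}(a')\le\frac{\delta M}{B^2\Delta}.$$

**Proof.** Let $b_v^l$ be the conditional mean of $a_v^*$ given $\mathcal D'$, the first $l$ matchings, and the coordinates of $x$ in the set $S_v$ after $l$ merges. For each $v$ this is a martingale with values in $[0,1]$. By orthogonality of its increments and Cauchy–Schwarz, some $l<R$ satisfies

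$$\sum_v\mathbb E|b_v^{l+1}-b_v^l|\le|V|/\sqrt R\le M/\sqrt R.$$

Suppose $(i,j)$ belongs to matching $l+1$. Then $b_i^{l+1}$ and $b_j^{l+1}$ condition on the same information, so $b_i^{l+1}+b_j^{l+1}\ge w_{ij}$. It follows that

$$\mathrm{viol}_{ij}(b^l)\le|b_i^{l+1}-b_i^l|+|b_j^{l+1}-b_j^l|.$$

Given $\mathcal D'$, this matching is independent of $b^l$ and contains $(i,j)$ with probability $\bar\pi_{ij}/B$. Summing over its pairs gives $\mathbb E\sum\bar\pi_{ij}\mathrm{viol}_{ij}(b^l)\le BM/\sqrt R$. Take $t'=l$, so that $a'=b^l$. ∎

### B.3 Feasibility under the Optimal Plan

The division into heavy and light edges below comes from stochastic matching (Behnezhad et al., 2020). Lemma 8 replaces the independence assumed there.

**Lemma 10.** *With these choices,*

$$\mathbb E\sum_{i,j}\pi_{ij}\,\mathrm{viol}_{ij}(a)\le8\delta M+2\,\mathbb E\sum_vx_v|a_v'-a_v|.$$

**Proof.** Lift the plan to $U$. For an edge $e=((i,s),(j,s'))$, put

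$$\pi_e=\pi_{ij}\mathbf 1\{s_i=s,\ s_j=s'\},\qquad\bar\pi_e=\mathbb E[\pi_e\mid\mathcal D'],\qquad d_e=(w_{ij}-s-s')_+ .$$

The lifted plan has loads at most $\phi$, and $d_e\in[0,1]$ is deterministic. Since $\pi$ has total mass at most $M$,

$$\mathbb E\sum_{i,j}\pi_{ij}\mathrm{viol}_{ij}(a)\le2\delta M+\mathbb E\sum_e\bar\pi_ed_e.\tag{4}$$

Let $\bar\phi_u=\mathbb E[\phi_u\mid\mathcal D']$. Call $e$ *heavy* if $\bar\pi_e>1/\Delta$. Call it *light* if it is not heavy and both endpoints have $\bar\phi_u\ge1$. The remaining edges have total $\bar\pi$-mass at most $|U|\le\delta M$.

For $\bar\phi_u\ge1$ put $\psi_u=\phi_u/\bar\phi_u$, and otherwise put $\psi_u=1$. Then $\psi_u\le B$ and $\mathbb E[\psi_u\mid\mathcal D']=1$. Define

$$\pi'_e=\begin{cases}\pi_e,&e\text{ heavy},\\ \bar\pi_e\psi_u\psi_{u'},&e=(u,u')\text{ light},\\ 0,&\text{otherwise.}\end{cases}$$

Let $L$ be the symmetric matrix with entries $\bar\pi_e$ on light edges and zero elsewhere. Row $u$ of $L$ sums to at most $\bar\phi_u\le B$, so both $L/B$ and $L^2/B^2$ are diffuse. We use three properties of $\pi'$.

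*Mean.* On a light edge, $\mathbb E[\pi_e'\mid\mathcal D']=\bar\pi_e(1+\mathrm{Cov}(\psi_u,\psi_{u'}\mid\mathcal D'))$. The covariances of $\psi$ are at most those of $\phi$ in modulus. Hence

$$\mathbb E\sum_e\bar\pi_ed_e\le\mathbb E\sum_e\pi_e'd_e+\delta M+B\,\mathbb E\kappa\le\mathbb E\sum_e\pi_e'd_e+2\delta M.\tag{5}$$

*Domination.* Since $\pi_e\le B$ and $\psi_u\le B$, every edge satisfies $\pi_e'\le B^2\Delta\,\bar\pi_e$.

*Loads.* Put $\xi=L(\psi-\mathbf 1)$. The load of $\pi'$ at $u$ is at most $\phi_u+\psi_u(L\psi)_u\le2\phi_u+B|\xi_u|$. Moreover,

$$\mathbb E[\|\xi\|_2^2\mid\mathcal D']=\sum_{u,u'}(L^2)_{uu'}\mathrm{Cov}(\psi_u,\psi_{u'}\mid\mathcal D')\le B^2\kappa.$$

By Lemma 8, $B\,\mathbb E\|\xi\|_1\le B^2\sqrt{M\,\mathbb E\kappa}\le3\delta M$.

If $\pi_e'>0$, then $s=s_i\ge a_i$ and $s'=s_j\ge a_j$. On such an edge,

$$d_e\le\mathrm{viol}_{ij}(a)\le\mathrm{viol}_{ij}(a')+|a_i'-a_i|+|a_j'-a_j|.$$

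Sum this against $\pi'$. For the first term use domination and Lemma 9, noting that the $\bar\pi_e$ above a pair $(i,j)$ sum to $\bar\pi_{ij}$. For the other terms use the load bound and $\sum_s\phi_{(v,s)}=x_v$. This gives

$$\mathbb E\sum_e\pi_e'd_e\le\delta M+2\,\mathbb E\sum_vx_v|a_v'-a_v|+3\delta M.$$

Combining this with (4) and (5) proves the lemma. ∎

### B.4 Completion of the Proof

**Choice of stage.** For each $v$, the sequence $(a_v^\tau)_\tau$ is a martingale in $[0,1]$, and $x_v$ is measurable at time zero. Hence

$$\sum_{\tau<K}\mathbb E\sum_vx_v(a_v^{\tau+1}-a_v^\tau)^2\le\mathbb E\sum_vx_v\le2M.$$

By Cauchy–Schwarz, some $\tau$ has $\mathbb E\sum_vx_v|a_v^{\tau+1}-a_v^\tau|\le2M/\sqrt K=2\delta M$. Fix this $\tau$.

Since $v\in S_v$, we have $\mathbb EG_\tau=\mathbb E\sum_vx_va_v^*=\mathbb EF(x)$. Also,

$$F(x)=\sum_{i,j}\pi_{ij}w_{ij}\le G_\tau+\sum_{i,j}\pi_{ij}\mathrm{viol}_{ij}(a^\tau).$$

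Lemma 10 now yields

$$\mathbb E|F(x)-G_\tau|=2\,\mathbb E(F(x)-G_\tau)_+\le24\delta M.\tag{6}$$

**Size of the parameters.** The numbers $1/\delta$, $1/\gamma$ and $1/\beta$ are at most $B^C$, and $B\le r_\tau$. Thus $\Gamma_\tau\le R_\tau\le\exp(r_\tau^C)$. Since $r_0\ge\delta^{-3}$ is large, $r_{\tau+1}\le\exp^{(3)}(r_\tau)$.

Put $g=N/n$. Then $g\le4\log^{(k)}N\le\log^{(k-2)}N$, and $B\le5g/\delta^3\le\exp^{(K)}(g)$. As $4K\le k-2$,

$$\Gamma_\tau\le r_K\le\exp^{(4K)}(g)\le N\le\delta M.$$

**The output.** Use the first batch allotted to stage $\tau$ to form $\widehat G=\sum_{(v,s)\in U}s\,\widehat\phi_{(v,s)}$. Rounding $a_v^\tau$ to $s_v$ changes $G_\tau$ by at most $2\delta M$. The conditional bias is at most $\gamma|U|\le\delta M$. By (3), the conditional standard deviation is at most $\sqrt{\Gamma_\tau|U|}\le\delta M$. Together with (6),

$$\mathbb E|\widehat G-F(x)|\le28\delta M.\tag{7}$$

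**Removing the prior.** There are finitely many values of $X$, and the estimator reads a fixed finite list of indicators from $Km$ batches. Averaging over its auxiliary randomness and clipping to $[0,M]$ cannot increase its error. The resulting estimators form a compact convex set. The Bayes risk is continuous, convex in the estimator and linear in the prior. By the minimax theorem, a single estimator satisfies (7) for every $X$. We apply this for each outcome of the flattening step.

**Returning to $p$ and $q$.** For $Z\sim\mathrm{Bin}(n,p_i)$ we have $\mathbb E(1+Z)^{-1}\le1/(np_i)$. So $\mathbb E\|p'\|_2^2\le1/n$, and likewise for $q'$. Consequently,

$$\mathbb E\|X-x\|_1\le\frac1B\,\mathbb E\sum_vX_v(X_v-1)\le\frac{2M^2}{nB}\le2\delta M.$$

Also, $\mathbb E\|X/M-(p',q')\|_1\le2\sqrt{2N/M}\le2\delta$. Since $F$ is 1-Lipschitz, $\mathbb E|F(x)/M-F(p,q)|\le4\delta$.

On each side, the expected number of revealed points is at most $Km\beta M=M/B\le\delta n$. If either side needs more than $n$ points, which has probability at most $2\delta$, output zero. Otherwise output one minus $1/M$ times the estimate of $F(x)$. Including flattening, this uses at most $2n$ samples per distribution. Its expected error is at most $34\delta\le C/\sqrt k$. ∎

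## Appendix C. Proof of Theorem 6

### C.1 Proof of Lemma 4

We use moment matching as in Wu and Yang (2019), with a variant of the explicit weights of Špalek (2008). Let $D=\lceil2h\rceil$ and

$$\mathcal T=\{0,2,3,5\}\cup\{j^2:1\le j\le D\},\qquad\omega(t)=\prod_{t'\in\mathcal T\setminus\{t\}}(t-t')^{-1}.$$

These divided-difference weights annihilate all polynomials of degree at most $D$. For $j\ge1$,

$$\prod_{0\le l\le D,\ l\ne j}|j^2-l^2|=\tfrac12(D-j)!\,(D+j)!\ge\tfrac12(D!)^2.$$

Accounting for the nodes $2,3,5$ gives $|\omega(j^2)|\le Cj^{-6}|\omega(0)|$. For $t\in\{2,3,5\}$ we have $|\omega(t)/\omega(0)|\le C\prod_{j\le D}|1-t/j^2|^{-1}\le C$. Therefore

$$\sum_t(1+t^2)|\omega(t)|\le C|\omega(0)|.$$

Take a single element with $x^-=1$. Let the two laws of $x^+$ be the normalized positive and negative parts of $\omega$, with $\mu_+$ the one that charges zero. They have equal means and bounded second moments. Since $\Phi=x^+-1+\mathbf 1\{x^+=0\}$, the gap is $\mu_+(0)\ge1/C$.

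The Poisson means are at most $\Lambda=D^2/g=D/(4e)$, and their first $D$ moments agree. Expanding $e^{-\lambda}\lambda^j/j!$ in powers of $\lambda$ and summing over $j$ bounds the total variation distance by

$$\sum_{l>D}\frac{(2\Lambda)^l}{l!}\le\sum_{l>D}2^{-l}\le e^{-h}.\qquad∎$$

### C.2 Proof of Lemma 5

For $u\in\mathbb R^d$ and $z\in\{\pm1\}^d$, put $\theta_u(z)=\langle u,z\rangle/\sqrt d$. Let $J=\lfloor\sqrt d/50\rfloor$. Call $a:\{\pm1\}^d\to\{0,\dots,50\}$ *admissible* if $|a(z)-a(z')|\le1$ whenever the Hamming distance $d_H(z,z')$ is at most $J$. With $z$ uniform, define

$$\Psi(u)=\max_{a\text{ admissible}}\ \mathbb E_z\Big[\frac{a(z)}{50}\sin\theta_u(z)\Big].$$

Random linear forms with moment-matched coefficients were used for monotonicity testing by Chen et al. (2015). Here we match characteristic functions on an interval, which gives exact agreement together with a constant gap.

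**Lemma 11.** *There are a constant $b>0$ and laws $\nu_+,\nu_-$ on $\mathbb R$ such that, for all large $d$, the following hold for $u\sim\nu_\pm^{\otimes d}$.*

1. *For any $z_1,\dots,z_j$ with $j\le b\sqrt d$, repetitions allowed, $\mathbb E\prod_i\sin\theta_u(z_i)$ is the same under both laws.*
2. *$\mathbb E_+\Psi-\mathbb E_-\Psi\ge1/10$.*

**Proof.** Let $\lambda_+$ be uniform on $\{\pm1\}$. Let $\lambda_-$ put mass $1/5000$ on each of $\pm50$ and the rest on zero. Their moments of orders $0,\dots,3$ agree.

Fix a real even Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$. For $b\le1$ define

$$\rho(y)=\int b\,\chi(b(y-y'))\,d(\lambda_+-\lambda_-)(y').$$

On $[-b,b]$, the Fourier transform of $\rho$ equals that of $\lambda_+-\lambda_-$. In particular $\int\rho=0$. Taylor's theorem in $y'$ gives $|\rho(y)|\le Cb^5(1+b|y|)^{-4}$. We can therefore fix $b$ so that $\int(1+y^2)|\rho|\le10^{-4}$.

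Let $\rho_+,\rho_-$ be the positive and negative parts of $\rho$, each of mass $m$, and put

$$\nu_\pm=\frac{\lambda_\pm+\rho_\mp}{1+m}.$$

The characteristic functions of $\nu_+$ and $\nu_-$ agree on $[-b,b]$. The product in part 1 is a linear combination of terms $e^{\mathrm i\langle t,u\rangle}$ with $\|t\|_\infty\le j/\sqrt d\le b$. This proves part 1.

For part 2, obtain $u^\circ$ from $u$ by setting to zero the coordinates drawn from the component $\rho_\mp$. Write $\theta^\circ=\theta_{u^\circ}$. Then $\mathbb E(\theta_u-\theta^\circ)^2\le10^{-4}$, so replacing $u$ by $u^\circ$ changes $\mathbb E\Psi$ by at most $0.01$. By symmetry, $\mathbb E_z\sin\theta^\circ=0$.

Under $\nu_+$ we have $|u_l^\circ|\le1$, so $a=\lfloor25(1+\sin\theta^\circ)\rfloor$ is admissible. As $d\to\infty$,

$$\mathbb E\cos2\theta^\circ=\Big(1-\frac{1-\cos(2/\sqrt d)}{1+m}\Big)^d\longrightarrow e^{-2/(1+m)}<0.15.$$

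Hence, for large $d$,

$$\mathbb E_+\Psi\ge\tfrac12\mathbb E\sin^2\theta^\circ-0.02-0.01\ge0.18.$$

Under $\nu_-$, let $I$ be the support of $u^\circ$, so that $\mathbb E|I|\le d/2500$. For admissible $a$, put

$$\tilde a(z)=\min_{z'}\{a(z')+d_H(z,z')/J\}.$$

Then $a-1\le\tilde a\le a$, and flipping one coordinate changes $\tilde a/50$ by at most $2/\sqrt d$. By the Efron–Stein inequality, $\mathbb E_z[\tilde a/50\mid z_I]$ has variance at most $|I|/d$. The function $\sin\theta^\circ$ is centered, is bounded by one, and depends only on $z_I$. Therefore

$$\mathbb E_-\Psi\le\mathbb E\sqrt{|I|/d}+0.02+0.01\le0.05.\qquad∎$$

**Construction.** Take $d=\lfloor h/2\rfloor$ and $L=\lceil(80/\alpha)^2\rceil$. Create $P=50\cdot2^d$ *ports* $(z,t)$, with $z\in\{\pm1\}^d$ and $1\le t\le50$. Impose $(z,t)\prec(z',t-1)$ whenever $t\ge2$ and $d_H(z,z')\le J$. The upward closed sets of ports are exactly the sets $\{(z,t):t\le a(z)\}$ with $a$ admissible.

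Below each port place $L$ disjoint copies of the given gadget, and take the transitive closure. Let

$$\bar\Phi=\tfrac12(\mathbb E_+\Phi+\mathbb E_-\Phi)\in[0,S],\qquad\Lambda=\mathbb E_+\Phi-\mathbb E_-\Phi\ge\alpha S.$$

Give each port the deterministic weights $x^+=0$ and $x^-=L\bar\Phi$.

To sample the new law $\mu_\pm'$, draw $u\sim\nu_\pm^{\otimes d}$. Given $u$, each copy below $(z,t)$ independently draws a sign $\xi$ with mean $\sin\theta_u(z)$, and then draws its weights from $\mu_\xi$.

**Size.** Put $S'=2PLS$. There are at most $S'$ elements, and condition 1 of Definition 3 follows from Minkowski's inequality. For $H$ large, the hypotheses give $PL\le e^{h/2}$,  so $S'\le e^hS$.

**Gap.** An upward closed set that omits a port omits all copies below it. If it includes the port, those copies can be optimized freely. Thus the new value is $\Phi'=\max_A\sum_{(z,t)\in A}Y_{z,t}$, over upward closed sets of ports. Here $Y_{z,t}$ is the sum of the values of the port's own $L$ copies, minus $L\bar\Phi$.

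Given $u$, the variable $Y_{z,t}$ has mean $(L\Lambda/2)\sin\theta_u(z)$ and variance at most $LS^2$. Hence

$$\Big|\mathbb E_\pm\Phi'-\frac{PL\Lambda}{2}\,\mathbb E_\pm\Psi\Big|\le P\sqrt L\,S.$$

By Lemma 11, the new gap is at least

$$\frac{PL\alpha S}{20}-2P\sqrt L\,S\ge\frac{PL\alpha S}{40}=\frac{\alpha S'}{80}.$$

**Indistinguishability.** Write the observation laws of the old gadget as $\bar Q\pm E$, where $\bar Q$ is a probability measure and $\|E\|_1\le e^{-h}$. The counts at the ports carry no information. The counts in the $PL$ copies have law

$$\mathbb E\bigotimes_{i=1}^{PL}(\bar Q+\xi_iE)=\sum_{T\subseteq\{1,\dots,PL\}}\mathbb E\Big[\prod_{i\in T}\xi_i\Big]\,E^{\otimes T}\otimes\bar Q^{\otimes T^c}.$$

By Lemma 11, the terms with $|T|\le r:=\lfloor b\sqrt d\rfloor$ agree under $\mu_+'$ and $\mu_-'$. For $H$ large, the total variation distance is therefore at most

$$\sum_{j>r}(PLe^{-h})^j\le e^{-hr/2}\le e^{-h^{4/3}}.\qquad∎$$

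### C.3 Completion of the Proof

Enlarge $H$ so that $H\ge8$ and $\alpha_080^{-j}\ge\exp(-2^jH/20)$ for all $j\ge0$. Put

$$h_j=(2\log N)^{(3/4)^{k-j}},\qquad0\le j\le k.$$

Suppose first that $h_0\ge H$. Then $h_{j+1}\ge2h_j$, so Lemma 4 and $k$ applications of Lemma 5 give an $(S,\alpha,2\log N)$-gadget. For $N\ge N_0$ it satisfies

$$g\le Ch_0,\qquad\alpha=\alpha_080^{-k}\ge(\log\log N)^{-C},\qquad S\le S_0e^{2(2\log N)^{3/4}}\le\sqrt N .$$

Take $Q=\lfloor(N-1)/S\rfloor$ independent copies, all drawn from $\mu_+$ or all drawn from $\mu_-$. Use the reward in (2), with reward zero between different copies. Add to each side one zero-reward point, whose deterministic weight makes the expected total on that side equal to $Z:=QS\ge N/2$. By Definition 3, this weight is the same under both laws. Let $p,q$ be the normalized weight vectors.

Each total, divided by $Z$, has mean one and standard deviation at most $Q^{-1/2}$. Hence $\mathbb E|F(p,q)-F(x)/Z|\le2Q^{-1/2}$. The variable $F(x)/Z$ also has standard deviation at most $Q^{-1/2}$. By (2), its two means differ by at least $\alpha$.

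The two laws of the Poisson counts are within $Qe^{-2\log N}\le1/N$ in total variation. Given the weights, the counts supply independent samples from $p$ and $q$. By Chebyshev's inequality, each side supplies at least $Z/(4g)$ of them, except with probability $O(1/Q+g/N)$.

Suppose an estimator with values in $[0,1]$ has error at most $\varepsilon$ from $n\le N/(8g)$ samples. Run it on the Poisson data, and output zero if there are too few samples. Its two expected outputs differ by at most $1/N$. The estimates above then give

$$\alpha\le2\varepsilon+O(N^{-1/4}),$$

so $\varepsilon\ge\alpha/3$. This proves the theorem when $h_0\ge H$.

At the largest $k$ with $h_0\ge H$ we have $h_0<H^{4/3}$. The bound for that $k$ therefore holds for all $n\le N/C$. For $c_0$ small, it implies the claim for every larger $k$. ∎

## Appendix D. Proof of Corollary 7

**Upper bounds.** The Wasserstein distance is a transport cost. For the two classification problems, put $x_z^+=\Pr\{Z=z,Y=1\}$ and $x_z^-=\Pr\{Z=z,Y=0\}$. By (2), the best monotone error is $F(x^+,x^-)$.

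A set of labeled points can be classified robustly if and only if no two with opposite labels have intersecting perturbation sets. The robust Bayes error is thus the least weight of a vertex cover. It equals $F(x^+,x^-)$ for $w_{zz'}=\mathbf 1\{\mathcal A(z)\cap\mathcal A(z')\ne\emptyset\}$.

Add a zero-reward point to each side to turn $x^+$ and $x^-$ into distributions. One labeled example yields one sample from either. Theorem 2, applied with $N+1$ and $k-2$, absorbs the factor of two in the sample size.

**Lower bounds.** Take the bipartite graph $w$ of Theorem 6 with $\lfloor N/2\rfloor$ vertices on each side. Give adjacent vertices distance $1/2$ and all other distinct pairs distance 1. This is a metric, and its Wasserstein distance is $1-F(p,q)/2$.

For classification, draw a fair label, and draw $Z$ from $p$ if $Y=1$ and from $q$ otherwise. Let $\mathcal A(z)$ consist of $z$ and its incident edges, or put $i\prec j$ for each edge $(i,j)$. In both cases the optimal error is $F(p,q)/2$. ∎
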